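\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=25mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\stackrel{\mathcal L}{\rightarrow}}
\allowdisplaybreaks

\begin{document}
\title{Maximum Likelihood Estimation of Tempered Stable Laws\\ up to the Stable Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator for the tempered stable subordinator and for the classical and normal tempered stable laws is known to be asymptotically normal and efficient on compact parameter sets that keep the tempering parameter $\lambda$ away from zero. We drop compactness, admit $\lambda=0$, and let the true parameter vary with the sample size $n$. We prove a sub-Gaussian error bound that is uniform up to the stable laws and find the limit distribution in every tempering regime. The usual normal approximation holds if and only if $n\lambda^\alpha\to\infty$, where $\alpha$ is the stability parameter. Otherwise the tempering estimator converges to the maximizer of a Poisson likelihood. The remaining estimators are asymptotically independent of it, normal and efficient. As an application we obtain the null distribution of the likelihood ratio test of stable against tempered stable laws.
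\end{abstract}

\noindent\textbf{\textit{Keywords:}} Tempered stable distributions; Maximum likelihood; Boundary parameter; Poisson experiment\\
\textit{2020 Mathematics Subject Classification:} 60E07; 62F12; 62F05

\section{Introduction}

We study the maximum likelihood estimator (MLE) for tempered stable distributions whose tempering may be weak or absent. The models are the tempered stable subordinator (TSS), the classical tempered stable (CTS) law and the normal tempered stable (NTS) law.

Tempering damps the large jumps of a stable law and leaves its small jumps almost unchanged \citep{Ros}. It is therefore natural for data that look stable except far out in the tails. For such data the tempering parameter is small, and one often wants to know whether it is positive at all.

The closest earlier result is Theorem~1 of \citet{Mas}. It states that in all three models the MLE is consistent, asymptotically normal and efficient. There the likelihood is maximized over a fixed compact box on which the tempering parameters are at least $\varepsilon>0$, and the true parameter is a fixed interior point. Strong consistency goes back to \citet{Gra}, who treats selfdecomposable families. For the stable family alone, asymptotic normality is due to \citet{DuM} and \citet{Mat}. These results give no limit law when a tempered model is fitted to stable or nearly stable data. The boundary theory of \citet{SL} does not apply either, since the Fisher information for $\lambda$ is infinite at $\lambda=0$. Related effects are known in other settings. Exponential families generated by stable laws occur as limit experiments in \citet{Jan}, and \citet{JM} relate the Poisson part of a limit experiment to the sample extremes. \citet{BMX} find boundary behavior governed by stable laws in two-component mixtures.

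We improve Massing's theorem in three respects. First, the compact box is removed. For the TSS no restriction is left. For the other two models we only require $\alpha\ge\varepsilon_n$ with $n\varepsilon_n\to\infty$, and the order $1/n$ cannot be lowered. Second, we prove a finite-sample bound and limit theorems that hold uniformly up to and including zero tempering. They show that $n\lambda^\alpha\to\infty$ is necessary and sufficient for the classical conclusion. Third, we identify the limit when this condition fails, and show that weak unknown tempering causes no asymptotic loss for the other parameters.

Section~\ref{sec:dist} introduces the models and Section~\ref{sec:est} the estimator. The results are stated in Section~\ref{sec:res} and applied to testing in Section~\ref{sec:app}. Section~\ref{sec:con} lists open questions. The proofs are in the appendix.

\section{Tempered stable distributions}\label{sec:dist}

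Each law below has a cumulant generating function of the form
\begin{equation}\label{eq:LK}
\psi(u)=\log\E\,\ee^{uX}=bu+\int\bigl(\ee^{ux}-1-ux\one_{|x|\le1}\bigr)\nu(x)\dd x .
\end{equation}
We use $b$ as location parameter because the mean need not exist without tempering. A \emph{side} $j=\pm$ is a half-line on which $\nu>0$. We identify $j$ with $\pm1$ and write $(x)_+=\max(x,0)$.

\subsection{Tempered stable subordinator}
The TSS has the single side $+$. Its L\'evy density is $\nu(x)=\delta x^{-1-\alpha}\ee^{-\lambda x}$ for $x>0$, and $b=\int_0^1x\nu(x)\dd x$. Here $\alpha\in(0,1)$, $\delta>0$ and $\lambda\ge0$. We put $\eta=(\alpha,\delta)$, $\delta_+=\delta$ and $\xi_+=\lambda_+=\lambda$.

\subsection{Classical tempered stable distribution}
The CTS law has $\nu(x)=\delta_\pm|x|^{-1-\alpha}\ee^{-\lambda_\pm|x|}$ for $\pm x>0$, where $\alpha\in(0,2)$, $\delta_\pm>0$, $\lambda_\pm\ge0$ and $b\in\R$. We put $\eta=(\alpha,\delta_+,\delta_-,b)$, $\xi_\pm=\lambda_\pm$ and $\lambda=\min(\lambda_+,\lambda_-)$.

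\subsection{Normal tempered stable distribution}
The NTS law is the mixture of $N(\mu+\beta Y,Y)$ over $Y\sim TSS(\alpha,\delta,\lambda)$, with $\beta,\mu\in\R$. Let $\lambda_\pm=(\beta^2+2\lambda)^{1/2}\mp\beta$ and $\sigma=\lambda_++\lambda_-$. The map $(\beta,\lambda)\mapsto(\lambda_+,\lambda_-)$ is a homeomorphism onto $[0,\infty)^2$, and
\begin{equation}\label{eq:psiNTS}
\psi(u)=\mu u+\delta\Gamma(-\alpha)\bigl[2^{-\alpha}\bigl((\lambda_+-u)(\lambda_-+u)\bigr)^\alpha-\lambda^\alpha\bigr].
\end{equation}
By subordination \citep[Theorem~30.1]{Sato} and two standard integral formulas for the Bessel function $K_{\alpha+1/2}$, the L\'evy density for $\pm x>0$ is
\begin{align}
\nu(x)&=\delta\,2^{\alpha}\pi^{-1/2}|x|^{-1-2\alpha}\ee^{\beta x}\int_0^\infty y^{\alpha-1/2}\ee^{-y-\sigma^2x^2/(16y)}\dd y\label{eq:nu1}\\
&=\delta\,2^{-\alpha}|x|^{-1-2\alpha}\ee^{-\lambda_\pm|x|}G_\alpha(\sigma|x|),\qquad
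G_\alpha(z)=\int_0^\infty\frac{y^\alpha(y+z)^\alpha\ee^{-y}}{\Gamma(1+\alpha)}\dd y.\label{eq:nu2}
\end{align}
We replace $\mu$ by $b=\mu+\int_0^1x(\nu(x)-\nu(-x))\dd x$ and put $\eta=(\alpha,\delta,b)$, $\delta_\pm=\delta$ and $\xi_\pm=\lambda_\pm\sigma/2$. The pair $(\xi_+,\xi_-)\in[0,\infty)^2$ determines $(\beta,\lambda)$, and $\lambda\le\min(\xi_+,\xi_-)\le2\lambda$.

\subsection{A common parametrization}
In all three models we use the coordinates
\[
\theta=(\eta,\tau),\qquad \tau_j=\xi_j^{\alpha/2}\in[0,\infty).
\]
The full parameter space $\Theta\subset\R^d$ is a product of intervals, with $d=3,6,5$ respectively. The points with $\tau=0$ are stable laws, and compact subsets of $\Theta$ may contain them. Where all $\tau_j$ are positive, $\theta$ is a diffeomorphic image of the parameter in \citet{Mas}.

In each model $|x|^{1+\alpha}\nu(x)$ is nonincreasing in $|x|$ on each side. The laws are thus selfdecomposable, so their densities $f_\theta$ are unimodal \citep{Yam}.

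\section{Estimation method}\label{sec:est}

\subsection{Maximum likelihood estimation}
Given i.i.d.\ observations $X_1,\dots,X_n$, let $\ell_n(\theta)=\sum_k\log f_\theta(X_k)$. Fix a sequence with $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, and set
\[
\Theta_n=\Theta\quad\text{(TSS)},\qquad \Theta_n=\{\theta\in\Theta:\alpha\ge\varepsilon_n\}\quad\text{(CTS and NTS)}.
\]
The MLE $\hat\theta_n$ is any statistic that maximizes $\ell_n$ over $\Theta_n$ whenever a maximizer exists. The score of the $i$th coordinate is $s_i=2\partial_i\sqrt{f_\theta}/\sqrt{f_\theta}$, with the derivative taken in $L^2(\R)$. By Lemma~\ref{lem:der} it exists for the coordinates of $\eta$ and for every positive $\tau_j$. For a set $R$ of such coordinates, $I_R(\theta)=\E_\theta[s_Rs_R']$ is the Fisher information. We write $I(\theta)$ if $R$ contains all coordinates.

\subsection{A Poisson likelihood}\label{sec:poi}
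Consider true parameters satisfying
\begin{equation}\label{eq:seq}
\theta_n\to\theta_*\in\Theta,\qquad \sqrt n\,\tau_{n,j}\to v_j\in[0,\infty]\quad\text{for each side }j.
\end{equation}
Every sequence in a compact subset of $\Theta$ has such a subsequence, and everything below also holds along subsequences. Let $J=\{j:v_j<\infty\}$ and $v=(v_j)_{j\in J}$. Let $R$ consist of all coordinates of $\theta$ except the $\tau_j$ with $j\in J$. Let $R_*\subset R$ consist of the coordinates of $\eta$ and the $\tau_j$ with $\tau_{*,j}>0$. In limiting quantities, $\alpha$ and $\delta_j$ are taken from $\theta_*$.

Let $\mathcal X$ be the union of the open half-lines in $J$. For $w\in[0,\infty)^J$ define an intensity $q_w$ on $\mathcal X$ as follows. For the NTS law with $|J|=2$, it is the L\'evy density with parameter $(\eta_*,w)$. In all other cases
\begin{equation}\label{eq:q}
q_w(x)=\delta_j|x|^{-1-\alpha}\exp\bigl(-w_j^{2/\alpha}|x|\bigr),\qquad jx>0,\ j\in J.
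\end{equation}
Let $\Pi$ be a Poisson process with intensity $q_v$ and let $\rho_w=\sqrt{q_w/q_v}-1\in L^2(q_v)$. The likelihood ratio of $q_w$ against $q_v$ is given by
\begin{equation}\label{eq:Lambda}
\Lambda(w)^{1/2}=\exp\Bigl(\int\rho_w\dd(\Pi-q_v)-\frac12\int\rho_w^2q_v\Bigr)\prod_{x\in\Pi}(1+\rho_w(x))\ee^{-\rho_w(x)},
\end{equation}
which we take as the definition of $\Lambda$. If $J=\emptyset$, then $\Lambda=1$.

\section{Asymptotic results}\label{sec:res}

Our first theorem gives existence and the rate of convergence.

\begin{thm}\label{thm:rate}
Consider the TSS, the CTS or the NTS model, and let $\mathcal K\subset\Theta$ be compact. There are $C,c,n_0>0$ with the following property. For all $n\ge n_0$, $\theta_0\in\mathcal K$ and $0\le r\le\sqrt n$, with $\PP_{\theta_0}$-probability at least $1-C\ee^{-cr^2}$, the function $\ell_n$ attains its maximum over $\Theta_n$ and every maximizer satisfies
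\[
\sqrt n\,|\hat\theta_n-\theta_0|\le r .
\]
\end{thm}

Strong consistency at every point of $\Theta$ follows from the Borel--Cantelli lemma. The rate is optimal, because the Hellinger distance is locally Lipschitz in $\theta$ (Lemma~\ref{lem:der}). The remaining restriction on $\alpha$ has the right order, by an observation that goes back to \citet{DuM}.

\begin{prop}\label{prop:unb}
In the CTS and NTS models, $\ell_n$ is unbounded above on $\{\alpha\ge\varepsilon\}$ for every sample if $\varepsilon<1/(2n)$.
\end{prop}

The main result describes the limit distribution.

\begin{thm}\label{thm:lim}
Consider the TSS, the CTS or the NTS model with true parameters as in \eqref{eq:seq}. Put $I_n=I_R(\theta_n)$ and $\Delta_n=n^{-1/2}\sum_ks_R(X_k;\theta_n)$.
\begin{enumerate}
\item[(a)] The eigenvalues of $I_n$ are bounded away from $0$ and $\infty$, and $\hat\theta_{n,R}$ is efficient in the sense that
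\[
\sqrt n(\hat\theta_{n,R}-\theta_{n,R})=I_n^{-1}\Delta_n+o_P(1).
\]
\item[(b)] $\Lambda$ has a continuous version, which almost surely has a unique maximizer $\hat w$, and
\[
\bigl(I_n^{1/2}\sqrt n(\hat\theta_{n,R}-\theta_{n,R}),\ \sqrt n\,\hat\tau_{n,J}\bigr)\law(\mathcal N,\hat w),
\]
where $\mathcal N$ is a standard normal vector independent of $\hat w$.
\item[(c)] $\sqrt n(\hat\theta_{n,R_*}-\theta_{n,R_*})\law N\bigl(0,I_{R_*}(\theta_*)^{-1}\bigr)$.
\end{enumerate}
\end{thm}

The covariance in (c) is the information bound of the submodel in which the vanishing tempering parameters are known to be zero. So if the data are stable, $\eta$ is asymptotically estimated as precisely as by the stable MLE.

\begin{cor}\label{cor:iff}
Let $\theta_n$ stay in a compact subset of $\Theta$ and let $\lambda_n>0$. In each of the three models,
\[
I(\theta_n)^{1/2}\sqrt n(\hat\theta_n-\theta_n)\law N(0,\mathrm{Id})\quad\text{if and only if}\quad n\lambda_n^{\alpha_n}\to\infty .
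\]
\end{cor}

Theorem~1 of \citet{Mas} is the case of a constant sequence in the interior of his box. Indeed, by Theorem~\ref{thm:rate} the maximizers over the box and over $\Theta_n$ then coincide with probability tending to one.

The limits for the tempering parameters can be made explicit. For $y\ge0$ let $\kappa_j(y)=\delta_j\Gamma(-\alpha)y^\alpha$ if $\alpha\ne1$, and $\kappa_j(y)=\delta_jy\log y$ if $\alpha=1$.

\begin{thm}\label{thm:exp}
Assume \eqref{eq:seq}.
\begin{enumerate}
\item[(a)] Exclude the NTS law with $|J|=2$. For $j\in J$ let $y_j=v_j^{2/\alpha}$, and let the $S_j$ be independent with $\E\,\ee^{-uS_j}=\exp(\kappa_j(y_j+u)-\kappa_j(y_j))$, $u\ge0$. Then, jointly in $j\in J$,
\[
n^{1/\alpha_n}\hat\xi_{n,j}\law L_j=\begin{cases}\Bigl(\dfrac{S_j}{\delta_j\Gamma(1-\alpha)}\Bigr)_+^{1/(\alpha-1)},&\alpha\ne1,\\[2ex] \exp(-1-S_j/\delta_j),&\alpha=1.\end{cases}
\]
\item[(b)] In the TSS and CTS models, if $\lambda_{n,j}\to0$ and $n\lambda_{n,j}^{\alpha_n}\to\infty$, then
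\[
\bigl(n\lambda_{n,j}^{\alpha_n}\bigr)^{1/2}\Bigl(\frac{\hat\lambda_{n,j}}{\lambda_{n,j}}-1\Bigr)\law N\Bigl(0,\frac1{\delta_j\Gamma(2-\alpha)}\Bigr).
\]
\end{enumerate}
\end{thm}

\section{Application}\label{sec:app}

To test whether the data are stable, one can use $\mathrm{LR}_n=2\bigl(\sup_{\Theta_n}\ell_n-\sup_{\Theta_n\cap\{\tau=0\}}\ell_n\bigr)$. Let $L$ be the variable of Theorem~\ref{thm:exp}(a) with $\delta_j=1$ and $v_j=0$, so that $S_j$ is a stable variable without negative jumps. Put $T_\alpha=2\Gamma(2-\alpha)L^\alpha/\alpha$.

\begin{cor}\label{cor:LR}
If the true parameter has $\tau=0$, then $\mathrm{LR}_n\law2\log\Lambda(\hat w)$. This limit is distributed as $T_\alpha$ in the TSS model, and as the sum of two independent copies of $T_\alpha$ in the CTS model.
\end{cor}

For $\alpha=1/2$ the variable $2\pi/S_j$ is $\chi_1^2$ and equals $T_{1/2}$. The limits are then exactly $\chi_1^2$ and $\chi_2^2$, although the null hypothesis lies on the boundary. The law of $T_\alpha$ has an atom at zero if and only if $\alpha>1$.

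\section{Conclusions and future work}\label{sec:con}

The accuracy with which the tempering can be estimated is governed by $n\lambda^\alpha$. The MLE is asymptotically normal exactly when this quantity diverges, and the estimator of $\eta$ is efficient in every regime. We have not treated true parameters with $\alpha_n$ tending to an end of its range, or with $\delta_{n,j}\to0$. The behavior of characteristic function estimators under weak tempering also remains to be studied.

\appendix
\section{Appendix: Proofs}

We follow the likelihood ratio method of \citet{IH}. Bounding a score by the score of a richer observation is a classical device; see \citet{Tra} for score operators in L\'evy models.

Throughout, $U\subset\Theta$ is a product of nondegenerate compact intervals, and $U^\circ$ is the part of $U$ where all $\tau_j>0$. The constants $C,c>0$ may depend on $U$ and on an integer $m\ge2$. We write $H(\theta,\theta')=\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$. We set $t_i=1$ if $i$ is a coordinate of $\eta$, and $t_j=\tau_j$ for a side $j$.

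\subsection{Scores and Fisher information}

\begin{lem}\label{lem:der}
The density $f_\theta(x)$ is continuous in $(x,\theta)$. It is positive on $(0,\infty)$ for the TSS and on $\R$ otherwise. At all points of $U$ with $t_i>0$ the $L^2$-derivative $\partial_i\sqrt{f_\theta}$ exists, and
\begin{gather}
\E_\theta|s_i|^m\le Ct_i^{2-m},\qquad \E_\theta|s_j|\to0\ \text{ uniformly as }\tau_j\to0,\label{eq:mom}\\
\|\partial_i\sqrt{f_\theta}-\partial_i\sqrt{f_{\theta'}}\|_2\le C\bigl(|\theta-\theta'|/\min(t_i,t_i')\bigr)^{1/2}.\label{eq:hol}
\end{gather}
Moreover $H(\theta,\theta')\le C|\theta-\theta'|$ on $U$.
\end{lem}

\begin{proof}
Continuity follows by Fourier inversion, as $|\ee^{\psi(\ii t)}|\le C\exp(-c|t|^\alpha)$ on $U$. Positivity is shown in Steps 3 and 5.

\emph{Step 1: reduction.} Let $D_i$ denote the partial derivatives in the coordinates $(\eta,\log\xi)$. We shall show that on $U^\circ$ the density is twice continuously differentiable in $\theta$, with
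\begin{equation}\label{eq:D}
\E|D_if/f|^m\le Ct_i^2,\qquad \E|D_iD_lf/f|^2\le Ct_it_l,\qquad \E|D_jf/f|=o(\tau_j).
\end{equation}
We have $\partial_{\tau_j}=2(\alpha\tau_j)^{-1}D_j$ and $\partial_\alpha=D_\alpha-2\alpha^{-2}\sum_j(\log\tau_j)D_j$. Hence \eqref{eq:D} gives \eqref{eq:mom} and $\E|\partial_i\partial_lf/f|^2\le C/(t_it_l)$ on $U^\circ$. Together with \eqref{eq:mom} for $m=4$, this yields $\|\partial_i\partial_l\sqrt f\|_2\le C(t_it_l)^{-1/2}$. Integrating one coordinate at a time proves \eqref{eq:hol} and the Lipschitz bound on $U^\circ$.

By Scheff\'e's lemma $\theta\mapsto\sqrt{f_\theta}$ is $L^2$-continuous on $U$. By \eqref{eq:hol}, $\partial_i\sqrt f$ extends continuously to $U\cap\{t_i>0\}$, and the extension is still the partial derivative. The bounds \eqref{eq:mom} extend by Fatou's lemma.

We prove \eqref{eq:D} for the density $p$ of a richer observation of which $X$ is a function. This suffices by Jensen's inequality, since $D_if/f=\E[D_ip/p\mid X]$ and likewise for second derivatives. The bounds below dominate the derivatives locally in $U^\circ$, which permits differentiation under the integral. By the first bound with $m=4$, we may replace $D_iD_lp/p$ by $D_iD_l\log p$ in the second.

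\emph{Step 2: the L\'evy density (CTS and NTS).} For coordinates of $\eta$ put $e_i(x)=1+|\log|x||$. For a side $j$ put $e_j(x)=\lambda_j(jx)_+$ in the CTS model. In the NTS model put
\[
e_j(x)=\lambda_j(jx)_++p_j\bar e(x),\qquad p_j=\lambda_j/\sigma,\qquad \bar e(x)=\lambda_+(x)_++\lambda_-(-x)_++\min(1,\sigma|x|).
\]
Then $|D_i\log\nu|\le Ce_i$. Also $|D_iD_l\log\nu|$ is at most $C\min(e_i,e_l)$ if both indices are sides, and at most $Ce_ie_l$ otherwise. For the CTS law this is immediate. For the NTS law it follows from \eqref{eq:nu2}, the identities
\[
D_j\log\sigma=p_j/2,\qquad D_j\log\lambda_l=\one_{j=l}-p_j/2,\qquad D_jp_l=p_l(\one_{j=l}-p_j),
\]
and the following bounds, obtained by differentiating the integral that defines $G_\alpha$:
\[
G_\alpha(z)\asymp(1+z)^\alpha,\qquad |\partial_\alpha^a(z\partial_z)^{a'}G_\alpha(z)|\le CG_\alpha(z)\log^a(2+z)\min(1,z)^{\min(a',1)}\quad(a+a'\le2).
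\]
In particular the NTS L\'evy density satisfies
\begin{equation}\label{eq:nub}
\nu(x)\le C\ee^{-\lambda_\pm|x|}\bigl(|x|^{-1-2\alpha}+\sigma^\alpha|x|^{-1-\alpha}\bigr).
\end{equation}
This gives $\int(\lambda_j(jx)_+)^m\nu\le C\tau_j^2$ and $\int\bar e^{\,m}\nu\le C\sigma^{2\alpha}$. Since $p_j^\alpha\sigma^{2\alpha}=2^\alpha\tau_j^2$, we get
\begin{equation}\label{eq:ebar}
\int(p_j\bar e)^m\nu\le Cp_j^{m-\alpha}\tau_j^2 .
\end{equation}
Thus in both models
\begin{equation}\label{eq:e}
\int e_j^m\nu\le C\tau_j^2,\qquad e_j(x)\le C\lambda_j|x|,\qquad \lambda_j\le C\tau_j^{1+c}.
\end{equation}
For the last bound in the NTS model use $\lambda_j^2\le2\xi_j$ and $\alpha<1$.

\emph{Step 3: a component with exponential tails.} Split $\nu=\nu^W+\nu^N$ with $\nu^N(x)=(1-\ee^{-|x|})\nu(x)\one_{|x|>1}$. Then $X=W+\sum_{x\in N}x$. Here $N$ is a Poisson process with intensity $\nu^N$, and $W$ is independent of $N$ with cumulant function $\psi_W$ given by \eqref{eq:LK} for $(b,\nu^W)$. Let $g$ be the density of $W$. Put $\omega(x)=(1+\lambda_+)(x)_++(1+\lambda_-)(-x)_+$ and $\epsilon=1/(4m)$. Let $u_i=1$ for coordinates of $\eta$ and $u_j=\lambda_j$ for sides.

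On the lines $\operatorname{Re}z=\pm(1+\lambda_\pm-\epsilon)$ we have $|\ee^{\psi_W(z)}|\le C\exp(-c|\operatorname{Im}z|^\alpha)$. By Step 2 we also have $|D_i\psi_W|\le Cu_i(1+|z|^2)$ and $|D_iD_l\psi_W|\le C\min(u_i,u_l)(1+|z|^2)$ there. Inversion along these lines gives
\[
g+\frac{|D_ig|}{u_i}+\frac{|D_iD_lg|}{\min(u_i,u_l)}\le C\ee^{-\omega(x)+\epsilon|x|}.
\]
For a lower bound let $\tilde\nu=\nu^W\one_{|x|>1}$. For $x\ge0$,
\[
\tilde\nu*\tilde\nu(x)\ge\int_1^2\tilde\nu(x+y)\tilde\nu(-y)\dd y\ge c\,\ee^{-\omega(x)-\epsilon|x|},
\]
and the same bound holds for $x<0$ by symmetry. The mass of $\tilde\nu$ is bounded, and $W$ without its jumps of modulus above one is tight over $U$. Restricting to the event of exactly two such jumps, we obtain $g(x)\ge c\,\ee^{-\omega(x)-\epsilon|x|}$ on all of $U$. Hence $f>0$, and
\begin{equation}\label{eq:g}
\E|(D_ig/g)(W)|^m\le Cu_i^m,\qquad \E|(D_iD_lg/g)(W)|^2\le C\min(u_i,u_l)^2 .
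\end{equation}

\emph{Step 4: the large jumps.} The pair $(W,N)$ has density $p=g(W)\exp(-\int\nu^N)\prod_{x\in N}\nu^N(x)$. Therefore
\begin{align*}
D_i\log p&=D_i\log g+\int D_i\log\nu\dd(N-\nu^N),\\
D_iD_l\log p&=D_iD_l\log g+\int D_iD_l\log\nu\dd(N-\nu^N)-\int(D_i\log\nu)(D_l\log\nu)\nu^N .
\end{align*}
Rosenthal's inequality gives $\E|\int h\dd(N-\nu^N)|^m\le C(\int h^2\nu^N)^{m/2}+C\int|h|^m\nu^N$. We have $\int e_i^m\nu^N\le Ct_i^2$ for all $i$ and $m$, and so $\int(e_ie_l+e_i^2e_l^2)\nu^N\le Ct_it_l$. With \eqref{eq:e} and \eqref{eq:g} this proves the first two bounds in \eqref{eq:D}. For the third, note that for every $M>1$
\[
\int e_j\nu^N\le CM\lambda_j+C\tau_j\Bigl(\int_{|x|>M}\nu\Bigr)^{1/2}.
\]
The left side is therefore $o(\tau_j)$.

\emph{Step 5: the TSS.} Let $\bar\delta=\delta\Gamma(1-\alpha)/\alpha$ and $\gamma=\alpha/(1-\alpha)$. By the formula of \citet{Kan} and exponential tilting, $f$ is the $x$-marginal of the following density on $(0,\pi)\times(0,\infty)$:
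\[
p(u,x)=\ee^{-\lambda x+\bar\delta\lambda^\alpha}\,\frac{\gamma E\ee^{-E}}{\pi x},\qquad
E=\bar\delta^{1+\gamma}\,\frac{\sin^\gamma(\alpha u)\sin((1-\alpha)u)}{\sin^{1+\gamma}u}\,x^{-\gamma}.
\]
For $\lambda=0$ the variable $u$ is uniform and $E$ is standard exponential. In general $p\le Cp|_{\lambda=0}$. The first two $\eta$-derivatives of $\log p$ are bounded by $C(1+E)(1+|\log E|+|\log\sin u|)^2$, which thus has bounded moments of every order. Further,
\[
D_+\log p=-\lambda x+\alpha\bar\delta\tau_+^2,\qquad D_+^2\log p=-\lambda x+\alpha^2\bar\delta\tau_+^2,
\]
and the mixed derivatives are $O(\tau_+^2(1+|\log\tau_+|))$. The $k$th cumulant of $\lambda X\ge0$ is $\delta\Gamma(k-\alpha)\tau_+^2$, so all its moments are $O(\tau_+^2)$. This proves \eqref{eq:D}.
\end{proof}

\begin{lem}\label{lem:inf}
\begin{enumerate}
\item[(i)] The eigenvalues of $I(\theta)$ lie in $[c,C]$ for $\theta\in U^\circ$.
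\item[(ii)] $I_{ij}(\theta)\to0$ if $\tau_j\to0$ while $t_i$ stays away from zero.
\item[(iii)] In the TSS and CTS models, $I_{jj}(\theta)-4\delta_j\Gamma(2-\alpha)/\alpha^2\to0$ as $\tau_j\to0$. In the CTS model, $I_{+-}(\theta)\to0$ as $\tau\to0$.
\end{enumerate}
By \eqref{eq:hol} these statements extend to the submatrices that are defined on $U\setminus U^\circ$.
\end{lem}

\begin{proof}
(i) The upper bound is part of \eqref{eq:mom}. Suppose that the lower bound fails. Then there are $\theta_k\to\theta_*$ and unit vectors $a_k\to a$ with $a_k'I(\theta_k)a_k\to0$. We drop $k$ from the parameters and let a dot denote the derivative in direction $a_k$. Expectations of statistics with locally bounded second moment may be differentiated using the score. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CR}
|\dot\psi(u)|^2\le a_k'Ia_k\,\operatorname{Var}\bigl(\ee^{uX-\psi(u)}\bigr)=a_k'Ia_k\Bigl(\exp\int(\ee^{ux}-1)^2\nu(x)\dd x-1\Bigr),\qquad 0<u\le\lambda_+/4.
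\end{equation}
The quantities $\tau_j\dot\xi_j/\xi_j=2\dot\tau_j/\alpha-2\dot\alpha\alpha^{-2}\tau_j\log\tau_j$ are bounded. So are $A_j=\tau_j\dot\lambda_j/\lambda_j$. In the NTS model this follows from the identities in Step 2 above and from $\tau_jp_l/\tau_l=p_j^{\alpha/2}p_l^{1-\alpha/2}\le1$. Passing to a subsequence, we assume that the $A_j$ converge and that $r=\lambda_-/\lambda_+$ converges in $[0,\infty]$.

Suppose $\tau_{*,+}=0$ and put $F_k(z)=\dot\psi(u)|_{u=\lambda_+z}/\tau_+$ for $z\in(0,1)$. The integral in \eqref{eq:CR} is at most $C\tau_+^2$, by the form of $\nu$ or by \eqref{eq:nub}. Hence $F_k\to0$ on $(0,1/4)$.

In the CTS model $\psi''(u)=\Gamma(2-\alpha)\sum_j\delta_j(\lambda_j-ju)^{\alpha-2}$. So, locally uniformly on $(0,1)$,
\[
F_k''(z)=-\Gamma(3-\alpha)\bigl[\delta_+A_+(1-z)^{\alpha-3}+\delta_-A_-r^{1-\alpha/2}(r+z)^{\alpha-3}\bigr]+o(1).
\]
For the TSS the second term is absent. The limit is analytic and vanishes on $(0,1/4)$, hence on $(0,1)$. Letting $z\uparrow1$ shows that $A_+\to0$, that is, $a_+=0$.

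In the NTS model, \eqref{eq:psiNTS} shows that up to an affine function and $o(1)$, $F_k(z)$ equals
\[
\alpha\delta\Gamma(-\alpha)\bigl((1-z)(p_-+p_+z)\bigr)^\alpha\Bigl[\frac{A_+}{1-z}+\frac{A_-p_+^{\alpha/2}p_-^{1-\alpha/2}}{p_-+p_+z}\Bigr].
\]
The limit of this expression is affine on $(0,1/4)$ and hence on $(0,1)$. Since $\alpha<1$, letting $z\uparrow1$ again gives $A_+\to0$. Now $\tau_+\dot\xi_+/\xi_+=(1+p_+)A_++p_+^{\alpha/2}p_-^{1-\alpha/2}A_-$. If $\tau_{*,-}=0$, then $A_-\to0$ by symmetry. Otherwise $p_+\to0$. In both cases $a_+=0$.

The negative side is symmetric, so $a_j=0$ whenever $\tau_{*,j}=0$. By \eqref{eq:mom} and \eqref{eq:hol}, the derivative of $\sqrt f$ at $\theta_*$ in direction $a$ vanishes. Hence so does that of $\psi(\ii t)$, for all $t$. Uniqueness of the L\'evy--Khintchine representation gives $\dot b=0$ and $\dot\nu=0$ at $\theta_*$. Letting $x\to0$ in $\dot\nu/\nu$ gives first $\dot\alpha=0$ and then $\dot\delta_j=0$. Letting $|x|\to\infty$ gives $\dot\lambda_j=0$. Thus $a=0$, a contradiction.

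(ii) By H\"older's inequality, $|I_{ij}|\le(\E s_i^4)^{1/4}(\E|s_j|)^{1/2}(\E s_j^2)^{1/4}$. Now use \eqref{eq:mom}.

(iii) Let $\tau_+\to0$. Let $B$ be the sum of the positive points of $N$ for the CTS law, and $B=X$ for the TSS. By Steps 3--5 above,
\[
\partial_{\tau_+}\log p=-\frac{2\lambda_+}{\alpha\tau_+}B+o_{L^2}(1),\qquad \frac{\lambda_+^2}{\tau_+^2}\E B^2=\delta_+\Gamma(2-\alpha)+o(1).
\]
The remainder $Y=X-B$ is independent of $B$ and tight, and $\E(Y)_+^2\le C$. For every $M>0$ we have $|(X)_+-B|\le(Y)_++M+B\one_{Y<-M}$. Since $\lambda_+/\tau_+\to0$, we may replace $B$ by $(X)_+$ in the last display. Conditioning on $X$ gives $s_+=-2\lambda_+(X)_+/(\alpha\tau_+)+o_{L^2}(1)$. The same holds on the negative side, and $(X)_+(-X)_+=0$.
\end{proof}

\subsection{The local likelihood ratio}

Assume \eqref{eq:seq} and let $U$ be a neighborhood of $\theta_*$ in $\Theta$. Put $\theta_n(h,w)=(\theta_{n,R}+h/\sqrt n,\,w/\sqrt n)$, where the second entry is $\tau_J$. Thus $\theta_n=\theta_n(0,v_n)$ with $v_n\to v$. Expectations refer to $\theta_n$ unless stated otherwise. For $J\neq\emptyset$ define the scale
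\[
r_n=\begin{cases}n^{1/\alpha_n}&\text{TSS and CTS},\\ n^{1/(2\alpha_n)}&\text{NTS with }|J|=2,\\ n^{1/\alpha_n}\sigma_n/2&\text{NTS with }|J|=1.\end{cases}
\]
In each case $r_n\ge\sqrt n$ eventually. A \emph{cell} is a bounded interval whose closure lies in $\mathcal X$. A \emph{step function} is a finite linear combination of indicators of cells.

\begin{lem}\label{lem:tail}
Let $J\ne\emptyset$, fix $w$, and put $\rho_n=(f_{\theta_n(0,w)}/f_{\theta_n})^{1/2}-1$. For every cell $A$ and every step function $\chi$,
\[
n\PP(X/r_n\in A)\to\int_Aq_v,\qquad n\E\bigl(\rho_n(X)-\chi(X/r_n)\bigr)^2\to\int_{\mathcal X}(\rho_w-\chi)^2q_v .
\]
\end{lem}

\begin{proof}
\emph{Step 1: rescaled L\'evy densities.} Let $q_{n,w}(x)=nr_n\nu_{\theta_n(0,w)}(r_nx)$ and let $w_n\to w$. We claim that $q_{n,w_n}\to q_w$ on $\mathcal X$, with an integrable majorant away from zero, and that
\begin{equation}\label{eq:qL2}
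\int_\R\bigl(\sqrt{q_{n,w}}-\sqrt{q_{n,v_n}}\bigr)^2\to\int_{\mathcal X}\bigl(\sqrt{q_w}-\sqrt{q_v}\bigr)^2 .
\end{equation}
By \eqref{eq:e}, $\|\partial_{w_j}\sqrt{q_{n,w}}\|_2\le C$. For \eqref{eq:qL2} it therefore suffices to show that $\partial_{w_j}\sqrt{q_{n,w}}\to\one_{\mathcal X}\partial_{w_j}\sqrt{q_w}$ in $L^2(\R)$ whenever $w$ has positive entries.

In the first two cases in the definition of $r_n$, the function $q_{n,w}$ on $\mathcal X$ is exactly $q_w$ with $\eta_n$ in place of $\eta_*$. Off $\mathcal X$ it does not depend on $w$. The claims then follow by dominated convergence.

In the third case let $J=\{+\}$, say. At $\theta_n(0,w_n)$ we have $\xi_+/\xi_-\to0$. Hence $p_+\to0$, $\sigma/\sigma_n\to1$, $\sigma r_n\to\infty$ and $\lambda_+r_n\to w^{2/\alpha}$. Since $G_\alpha(z)\sim z^\alpha$ as $z\to\infty$, \eqref{eq:nu2} gives pointwise convergence, and \eqref{eq:nub} gives
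\[
q_{n,w_n}(x)\le C\ee^{-\lambda_+r_nx}(x^{-1-2\alpha_n}+x^{-1-\alpha_n}),\qquad x>0.
\]
Finally $D_+\log\nu=-\lambda_+(x)_++O(p_+\bar e)$. By \eqref{eq:ebar} the second term contributes $o(1)$ to $\partial_w\sqrt{q_{n,w}}$ in $L^2$. For $w>0$ the contribution of the first term converges by dominated convergence.

\emph{Step 2: probabilities of cells.} We show that $n\PP_{\theta_n(0,w_n)}(X/r_n\in A)\to\int_Aq_w$. By symmetry let $a=\inf A>0$, and take $\epsilon\in(0,a)$. Let $X'$ be $X$ without its jumps larger than $\epsilon r_n$. The number of these jumps is Poisson with mean $O(1/n)$ and independent of $X'$, and $X'$ is tight. Two or more such jumps have probability $O(n^{-2})$. Exactly one contributes
\[
(1+o(1))\int_\epsilon^\infty\PP(x+X'/r_n\in A)\,q_{n,w_n}(x)\dd x\to\int_Aq_w .
\]
For the case of no such jump put $u=2\log n/(ar_n)=O(n^{-1/2}\log n)$. Then
\[
\log\E\,\ee^{uX'}\le C+\ee^{u\epsilon r_n}\int_1^\infty\min(1,ux)\nu(x)\dd x\le C+Cn^{2\epsilon/a}u^{\alpha/3}.
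\]
This is bounded if $\epsilon$ is small. So $\PP(X'\ge ar_n)=O(n^{-2})$ by Markov's inequality.

\emph{Step 3: Hellinger distances.} Squared Hellinger distance does not increase under measurable maps and is subadditive over independent components. For two Poisson processes it is at most the squared $L^2$-distance between the square roots of the intensities. We apply this to $(W,N)$. By \eqref{eq:e} and \eqref{eq:g} the component $W$ contributes $o(1/n)$. Hence \eqref{eq:qL2} yields
\begin{equation}\label{eq:up}
\limsup n\E\rho_n^2\le\int_{\mathcal X}\rho_w^2q_v .
\end{equation}
For the TSS, \eqref{eq:up} follows from the identity $\int\sqrt{f\tilde f}=\exp(-\frac12\int(\sqrt\nu-\sqrt{\tilde\nu})^2)$, valid for two laws that differ only in $\lambda$.

Let $B$ be a cell or the complement of a cell, and let $A_1,\dots,A_k$ be disjoint cells in $B$. The Cauchy--Schwarz inequality and Step 2 give
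\[
\liminf n\E[\rho_n^2;X/r_n\in B]\ge\sum_l\Bigl(\bigl(\textstyle\int_{A_l}q_w\bigr)^{1/2}-\bigl(\int_{A_l}q_v\bigr)^{1/2}\Bigr)^2 .
\]
As $q_w$ and $q_v$ are continuous, the supremum of the right side is $\int_{B\cap\mathcal X}\rho_w^2q_v$. Apply this to a cell $A$ and to its complement, and compare with \eqref{eq:up}. It follows that $n\E\rho_n^2\to\int\rho_w^2q_v$ and $n\E[\rho_n^2;X/r_n\in A]\to\int_A\rho_w^2q_v$. Step 2 also gives $n\E[2\rho_n+\rho_n^2;X/r_n\in A]\to\int_A(2\rho_w+\rho_w^2)q_v$. So $n\E[\rho_n;X/r_n\in A]\to\int_A\rho_wq_v$, and the lemma follows by expanding the square.
\end{proof}

\begin{lem}\label{lem:fidi}
Suppose $I_n\to I$, and let $\Delta\sim N(0,I)$ be independent of $\Pi$. Put
\[
Z_n(h,w)=\exp\bigl(\ell_n(\theta_n(h,w))-\ell_n(\theta_n)\bigr),\qquad Z(h,w)=\exp\bigl(h'\Delta-\tfrac12h'Ih\bigr)\Lambda(w).
\]
Then the finite-dimensional distributions of $(\Delta_n,Z_n)$ converge to those of $(\Delta,Z)$, and
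\begin{equation}\label{eq:Hlim}
nH^2(\theta_n(h,w),\theta_n)\to\tfrac14h'Ih+\int_{\mathcal X}\rho_w^2q_v .
\end{equation}
\end{lem}

\begin{proof}
Write $s=s_R(\cdot\,;\theta_n)$ and $\rho=(f_{\theta_n(h,w)}/f_{\theta_n})^{1/2}-1$. If $J=\emptyset$, read $\rho_n=\chi=0$ below. For $i\in R$ we have $\sqrt n\,t_i\to\infty$. So \eqref{eq:mom} and \eqref{eq:hol} give
\[
\E|s|^4=o(n),\qquad n\E\bigl(\rho-\rho_n-h's/(2\sqrt n)\bigr)^2\to0 .
\]
For square-summable sequences $y$ with entries $y_k\ge-1$ let $\Phi(y)=\prod_k(1+y_k)\ee^{-y_k}$. Each factor lies in $[0,1]$ and has derivative at most $\ee|y_k|$ in modulus. Hence
\begin{equation}\label{eq:Phi}
|\Phi(y)-\Phi(y')|\le\ee\,(\|y\|+\|y'\|)\,\|y-y'\|.
\end{equation}
The densities have a common support, so $2\E\rho=-\E\rho^2$ and
\begin{equation}\label{eq:Z}
Z_n(h,w)^{1/2}=\exp\Bigl(\sum_k(\rho(X_k)-\E\rho)-\frac n2\E\rho^2\Bigr)\Phi\bigl((\rho(X_k))_k\bigr).
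\end{equation}

Take a step function $\chi>-1$ and put $\tilde\rho=\chi(\cdot/r_n)+h's/(2\sqrt n)$. The event $B_n=\{\chi(X/r_n)\ne0\}$ has probability $O(1/n)$, so $\sqrt n\,\E[|s|;B_n]\to0$ by H\"older's inequality. Consequently $n\E\tilde\rho^2\to\int\chi^2q_v+h'Ih/4$. For the same reason, for every vector $a$ and every step function $\chi_1$,
\[
n\bigl(\E\exp(\ii a's/\sqrt n+\ii\chi_1(X/r_n))-1\bigr)\to-\tfrac12a'Ia+\int(\ee^{\ii\chi_1}-1)q_v .
\]
Thus $\Delta_n$ and the cell counts of the points $X_k/r_n$ converge jointly to $\Delta$ and the cell counts of $\Pi$.

The fourth moment bound gives $\max_k|s(X_k)|=o_P(\sqrt n)$ and $n^{-1}\sum_k(h's(X_k))^2\to h'Ih$ in probability. Only $O_P(1)$ observations have $\chi(X_k/r_n)\ne0$. Therefore all $\tilde\rho(X_k)$ exceed $-1$ with probability tending to one, and
\[
\Phi\bigl((\tilde\rho(X_k))_k\bigr)=\ee^{-h'Ih/8}\,\Phi\bigl((\chi(X_k/r_n))_k\bigr)+o_P(1).
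\]
So the right side of \eqref{eq:Z}, with $\tilde\rho$ in place of $\rho$, converges in law. Its limit is $\exp(h'\Delta/2-h'Ih/4)$ times the right side of \eqref{eq:Lambda} with $\chi$ in place of $\rho_w$. The convergence is joint with $\Delta_n$ and over finitely many pairs $(h,\chi)$.

By Lemma~\ref{lem:tail}, $n\E(\rho-\tilde\rho)^2\to\int(\rho_w-\chi)^2q_v$, which can be made arbitrarily small. By Chebyshev's inequality and \eqref{eq:Phi}, the replacements in \eqref{eq:Z} and \eqref{eq:Lambda} then cause errors that are arbitrarily small in probability. This proves the convergence in law. It also proves \eqref{eq:Hlim}, because $H^2=\E\rho^2$.
\end{proof}

\begin{lem}\label{lem:hel}
If the laws with parameters $\theta_k\in\Theta$ converge weakly to the law with parameter $\theta_0\in\Theta$, then $\theta_k\to\theta_0$. Moreover $H(\theta,\theta')\ge c|\theta-\theta'|$ on every box $U$.
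\end{lem}

\begin{proof}
The L\'evy measures converge vaguely away from zero \citep[Theorem~8.7]{Sato}. Their densities are monotone on each side and the limit is continuous, so $\nu_k\to\nu_0$ pointwise. Since $\nu_k(2j)/\nu_k(j)\le\exp(-\lambda_{k,j})$, the $\lambda_{k,j}$ are bounded. Take a subsequence along which they and $\alpha_k$ converge. The function $G_\alpha(z)$ is continuous and positive on $[0,1]\times[0,\infty)$, so convergence of $\nu_k(j)$ forces $\delta_{k,j}$ to converge in $(0,\infty)$. Thus $\nu_0$ is given by the formula of the model at the limiting values. Its behavior at zero and infinity identifies these values with those of $\theta_0$. Then the shifts $b_k$ converge to $b_0$ as well. In particular the model is identifiable.

Suppose $H(\theta_k,\theta_k')/|\theta_k-\theta_k'|\to0$ in $U$. By identifiability and compactness, $|\theta_k-\theta_k'|\to0$. Use the sample sizes $n=\lfloor|\theta_k-\theta_k'|^{-2}\rfloor$. Along a subsequence, $\theta_k$ satisfies \eqref{eq:seq}, $I_n\to I$, and the local coordinates of $\theta_k'$ converge to some $(h,w)$ with $|(h,w-v)|=1$. By the Lipschitz bound of Lemma~\ref{lem:der}, the limit in \eqref{eq:Hlim} is zero. This is impossible, since $I$ is positive definite by Lemma~\ref{lem:inf} and $q_w\ne q_v$ for $w\ne v$.
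\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let the box $U$ be a neighborhood of $\mathcal K$ in $\Theta$. For large $n$ we have $U\subset\Theta_n$, and $\ell_n$ attains its maximum on $U$. It suffices to prove, uniformly in $\theta_0\in\mathcal K$,
\begin{gather}
\PP_{\theta_0}\Bigl(\sup_{\theta\in U,\ \sqrt n|\theta-\theta_0|\ge r}\ee^{\ell_n(\theta)-\ell_n(\theta_0)}>\tfrac12\Bigr)\le C\ee^{-cr^2},\label{eq:loc}\\
\PP_{\theta_0}\bigl(\ell_n(\theta)\ge\ell_n(\theta_0)\text{ for some }\theta\in\Theta_n\setminus U\bigr)\le C\ee^{-cn}.\label{eq:glob}
\end{gather}

\emph{Step 1: proof of \eqref{eq:loc}.} Let $m=d+2$. Use the coordinates $y_i=\sqrt n\,\eta_i$ and $y_j=\sqrt n\,\tau_j+(\sqrt n\,\tau_j)^{2/m}$. With $D=\sqrt n|\theta-\theta'|$ they satisfy $D\le|y-y'|\le C(D+D^{2/m})$. Put $Y(y)=\exp((\ell_n(\theta)-\ell_n(\theta_0))/m)$. By Rosenthal's inequality and \eqref{eq:mom}, on $U^\circ$,
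\[
\bigl\|\partial_i\ee^{\ell_n/m}\bigr\|_{L^m(\R^n)}=\frac1m\Bigl(\E_\theta\Bigl|\sum_ks_i(X_k)\Bigr|^m\Bigr)^{1/m}\le C\bigl(\sqrt n+n^{1/m}t_i^{2/m-1}\bigr)\le C\frac{\mathrm dy_i}{\mathrm d\theta_i}.
\]
Integrating, and using Fatou's lemma at the boundary, gives $\E_{\theta_0}|Y(y)-Y(y')|^m\le C|y-y'|^m$. Kolmogorov's continuity theorem, with H\"older exponent $1/m<(m-d)/m$, yields for every unit cube $Q$ in the range of $y$
\begin{equation}\label{eq:mod}
\E_{\theta_0}\sup_{y,y'\in Q,\ |y-y'|\le\epsilon}|Y(y)-Y(y')|^m\le C\epsilon .
\end{equation}
By Lemma~\ref{lem:hel}, $\E_{\theta_0}Y(y)^{m/2}=(1-H^2(\theta,\theta_0)/2)^n\le C\exp(-c|y-y_0|^2)$. Let $Q$ have distance $r'$ from $y_0$. Using an $\epsilon$-net in $Q$, we get
\[
\PP_{\theta_0}\bigl(\sup\nolimits_QY^m>1/2\bigr)\le C\epsilon^{-d}\ee^{-cr'^2}+C\epsilon .
\]
Choose $\epsilon=\exp(-cr'^2/(d+1))$ and sum over a cover by unit cubes with bounded overlap. This proves \eqref{eq:loc}.

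\emph{Step 2: density bounds on all of $\Theta$.} Let $V=\int_{-1}^1x^2\nu(x)\dd x$, and let $x_\theta$ be a mode of $f=f_\theta$. We claim that, with an absolute constant $C$,
\begin{align}
\log\sup f&\le C\alpha^{-1}\bigl(1+\log^+(1/V)\bigr),\label{eq:sup}\\
f(x)&\le7V\quad\text{if }|x-b|\ge3\text{ and }|x-x_\theta|\ge1,\label{eq:small}\\
f(x)&\le\max(V^{-1/2},3/x)\quad\text{for the TSS with }\alpha\le1/2.\label{eq:tss}
\end{align}

Put $\bar\nu(x)=\nu(x)+\nu(-x)$ for $x>0$. Since $x^{1+\alpha}\bar\nu(x)$ is nonincreasing, $\int_0^yx^2\bar\nu\ge y^{2-\alpha}V$ for $y\le1$. Also $\bar\nu$ is a mixture of indicators of intervals $(0,y)$, and $y-\sin y\ge c\int_0^y\min(1,x^2)\dd x$. Hence for $t\ge1$
\[
-\operatorname{Re}\psi(\ii t)\ge c\int_0^\infty\min(1,t^2x^2)\bar\nu(x)\dd x=2c\int_{1/t}^\infty y^{-3}\int_0^yx^2\bar\nu(x)\dd x\dd y\ge V'\,\frac{t^\alpha-1}\alpha,
\]
where $V'=\min(2cV,1)$. For $t\ge T=(2/V')^{1/\alpha}$ the right side is at least $2\log(t/T)$. Fourier inversion gives $\sup f\le T$, which proves \eqref{eq:sup}.

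Next write $X=b+X'+X''$. Here $X'$ is centered with variance $V$, and $X''$ is compound Poisson with L\'evy density $\nu_1=\nu\one_{|x|>1}$. Monotonicity gives $|x|\nu_1(x)\le\bar\nu(1)\le2V$. Away from zero, $X''$ has a density $f_1$ with $xf_1(x)=\E[(x-X'')\nu_1(x-X'')]$, by Mecke's formula. So $f_1(x)\le2V$ for $|x|\ge1$. A unit interval at distance at least two from $b$ therefore has probability at most $\PP(|X'|>1)+6V\le7V$. By unimodality, $f(x)$ is at most the probability of the unit interval that starts at $x$ and points towards $x_\theta$. This proves \eqref{eq:small}.

For \eqref{eq:tss} let $\Psi(t)=\psi(\ii t)$ and $B=\delta\Gamma(1-\alpha)\lambda^\alpha$. Then $\Psi'(t)=\ii\delta\Gamma(1-\alpha)(\lambda-\ii t)^{\alpha-1}$, and for $t>0$
\[
-\operatorname{Re}\Psi'(t)=|\Psi'(t)|\sin\bigl((1-\alpha)\arctan(t/\lambda)\bigr)\ge\frac{t|\Psi'(t)|}{2|\lambda-\ii t|}\ge\frac{Bt}{2(\lambda^2+t^2)} .
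\]
If $B\ge4$, then $|\ee^{\Psi(t)}|\le(1+t^2/\lambda^2)^{-B/4}\le(1+Vt^2/4)^{-1}$, because $V\le\operatorname{Var}X\le B/\lambda^2$. So $f\le V^{-1/2}$. If $B<4$, we use $\int_0^\lambda|\Psi'|\le B$, and $|\Psi'|\le-2\sqrt2\operatorname{Re}\Psi'$ on $(\lambda,\infty)$. Integration by parts in the inversion formula gives $xf(x)\le\pi^{-1}\int_0^\infty|\Psi'\ee^{\Psi}|\le(4+2\sqrt2)/\pi\le3$.

\emph{Step 3: an event of high probability.} Write $f_0=f_{\theta_0}$ and $\E=\E_{\theta_0}$. The following facts hold uniformly in $\theta_0\in\mathcal K$. The density $f_0$ is bounded and has a bounded fractional moment. By H\"older's inequality, $\int f_0^{1-\gamma}\le C$ for some $\gamma\in(0,1)$. Hence $\log f_0(X)$ has bounded exponential moments near zero. By positivity and continuity, the complement of any two intervals of length at most six has probability at least $2\pi_0$, for some $\pi_0>0$. By Lemma~\ref{lem:hel} and compactness of $\mathcal K$, there is $\zeta>0$ with $H^2(\theta,\theta_0)\ge9\zeta$ for all $\theta\notin U$.

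Choose $a\in(0,1)$ so small that $\E\log^+(a/(\zeta^2f_0))\le\zeta$. For $A\ge1$ and all $x$,
\[
\E\exp\Bigl(\frac12\log^+\frac2{A|X-x|}\Bigr)\le1+C/A .
\]
Choose $A$ with $C/A\le\zeta/4$. Let $F_n$ and $F_0$ be the empirical and the true distribution function. With probability at least $1-C\ee^{-cn}$,
\begin{gather*}
\ell_n(\theta_0)/n\ge\E\log f_0-\zeta,\qquad \|F_n-F_0\|_\infty\le\min\Bigl(\frac{\pi_0}4,\frac\zeta{2\log(A/a)}\Bigr),\\
\max_l\sum_{k\ne l}\log^+\frac2{A|X_k-X_l|}\le\zeta n,\qquad \min_k|X_k|\ge\ee^{-\zeta n}.
\end{gather*}
These follow, in turn, from Chernoff's bound, the Dvoretzky--Kiefer--Wolfowitz inequality, Chernoff's bound given $X_l$, and boundedness of $f_0$.

\emph{Step 4: proof of \eqref{eq:glob}.} Work on this event. Let $\theta\in\Theta_n\setminus U$, and let $X_l$ be an observation nearest to $x_\theta$. For $k\ne l$, unimodality gives $f(X_k)\le1/|X_k-x_\theta|\le2/|X_k-X_l|$. To bound $f(X_l)$ in the CTS and NTS models, use \eqref{eq:sup} and $1/\varepsilon_n=o(n)$. For the TSS use \eqref{eq:sup} if $\alpha>1/2$ and \eqref{eq:tss} otherwise. We obtain
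\[
\frac{\ell_n(\theta)}n\le\frac1n\sum_k\log\min(f(X_k),A)+2\zeta+o(1)\bigl(1+\log^+(1/V)\bigr),
\]
where $o(1)$ is deterministic and does not depend on $\theta$.

By \eqref{eq:small}, at least $\pi_0n$ observations have $f(X_k)\le7V$. For $7V\le1$ the average on the right is thus at most $\log A+\pi_0\log(7V)$. So there is $V_0>0$ such that $\ell_n(\theta)<\ell_n(\theta_0)$ whenever $V\le V_0$ and $n$ is large.

Now let $V>V_0$. The function $\log\max(a,\min(f,A))$ is unimodal, with total variation at most $2\log(A/a)$. The bound on $F_n-F_0$ therefore gives $\ell_n(\theta)/n\le\E\log(f+a)+4\zeta$ for large $n$. By the choice of $a$ and the inequality $\log x\le2(\sqrt x-1)$,
\[
\E\log\frac{f+a}{f_0}\le\E\log\Bigl(\frac f{f_0}+\zeta^2\Bigr)+\zeta\le-H^2(\theta,\theta_0)+3\zeta .
\]
Hence $\ell_n(\theta)/n\le\E\log f_0-2\zeta<\ell_n(\theta_0)/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unb}]
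The set contains all symmetric stable laws of some index $a<1/n$. Center such a law at $X_1$ and let its scale $y$ tend to zero. The density is of order $y^{-1}$ at $X_1$ and at least of order $y^a$ at the other observations. So the likelihood is at least $cy^{a(n-1)-1}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lim}]
The eigenvalue bounds follow from Lemma~\ref{lem:inf}(i). It suffices to treat subsequences with $I_n\to I$. By Lemma~\ref{lem:fidi} and \eqref{eq:mod}, $\Lambda$ has a continuous version and $(\Delta_n,Z_n)\law(\Delta,Z)$ for the topology of locally uniform convergence. The bound \eqref{eq:loc} passes to the limit, and $Z(0,v)=1$. So almost surely $Z\le1/2$ outside a compact set and $Z$ attains its maximum.

We show below that $\Lambda$ has only one maximizer $\hat w$. Then $(I^{-1}\Delta,\hat w)$ is the unique maximizer of $Z$. By Theorem~\ref{thm:rate} the local coordinates of $\hat\theta_n$ are tight. The argmax continuous mapping theorem gives
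\[
\bigl(\Delta_n,\ \sqrt n(\hat\theta_{n,R}-\theta_{n,R}),\ \sqrt n\,\hat\tau_{n,J}\bigr)\law(\Delta,I^{-1}\Delta,\hat w),
\]
which proves (a) and (b). By \eqref{eq:hol} the $R_*$-block of $I$ is $I_{R_*}(\theta_*)$. By Lemma~\ref{lem:inf}(ii) the entries linking $R_*$ with $R\setminus R_*$ vanish. This proves (c).

\emph{Uniqueness for the intensities \eqref{eq:q}.} Put $z_j=w_j^{2/\alpha}$ and $y_j=v_j^{2/\alpha}$. There are centering constants $c_{j,\epsilon}$ such that, for all $z\ge0$,
\[
\delta_j\int_\epsilon^\infty(\ee^{-zx}-1)x^{-1-\alpha}\dd x+c_{j,\epsilon}z\to\kappa_j(z)\quad\text{as }\epsilon\to0 .
\]
The sums $\sum_{x\in\Pi,\,jx>\epsilon}|x|-c_{j,\epsilon}$ then converge to independent variables $S_j$ with the Laplace transforms given in Theorem~\ref{thm:exp}. Replace $\rho_w$ by $\rho_w\one_{|x|>\epsilon}$ in \eqref{eq:Lambda} and let $\epsilon\to0$. This gives
\begin{equation}\label{eq:expl}
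\log\Lambda(w)=\sum_{j\in J}\bigl[-(z_j-y_j)S_j-\kappa_j(z_j)+\kappa_j(y_j)\bigr],
\end{equation}
which is strictly concave in $z$.

\emph{Uniqueness for the NTS law with $|J|=2$.} We perturb two points of $\Pi$; see \citet{Cox} for arguments of this kind. Parametrize $w$ by the corresponding pair $(\beta,\sigma)$. By \eqref{eq:nu1}, up to a term free of $w$,
\[
\log q_w(x)=\beta x+k(\sigma|x|),\qquad k(z)=\log\int_0^\infty y^{\alpha-1/2}\ee^{-y-z^2/(16y)}\dd y .
\]
The integrand is log-concave in $(\log y,\log z)$. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem), so $k$ is concave in $\log z$. It is also analytic and not affine in $\log z$. Therefore $k_1(z)=zk'(z)$, extended continuously by $k_1(0)=0$, is strictly decreasing on $[0,\infty)$.

Fix a compact set $B\ni v$ and $\epsilon>0$. By \eqref{eq:Lambda},
\[
\Lambda(w)=\Lambda_\epsilon(w)\prod_{x\in\Pi,\,|x|>\epsilon}q_w(x)/q_v(x),
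\]
where $\Lambda_\epsilon$ is continuous and depends only on the points in $[-\epsilon,\epsilon]$. Suppose that $\Pi$ has points in both $(\epsilon,\infty)$ and $(-\infty,-\epsilon)$, and pick one at random from each, say $x_+$ and $x_-$. Given all other points, $(x_+,x_-)$ has a Lebesgue density. Maximizing $\Lambda$ over $B$ amounts to computing
\[
M(x_+,x_-)=\max_{w\in B}\bigl[\Xi(w)+\beta(x_++x_-)+k(\sigma x_+)+k(\sigma|x_-|)\bigr],
\]
where $\Xi$ is upper semicontinuous, finite at $v$, and free of $x_\pm$. The function $M$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability every maximizer satisfies $\partial M/\partial x_\pm=\beta+k_1(\sigma|x_\pm|)/x_\pm$. The difference of the two right sides is $k_1(\sigma x_+)/x_++k_1(\sigma|x_-|)/|x_-|$, which is strictly decreasing in $\sigma$. So all maximizers have the same $\sigma$, and then the same $\beta$. Each half-line has infinite intensity, so letting $\epsilon\to0$ shows that the maximizer over $B$ is almost surely unique. Finally let $B$ increase to $[0,\infty)^2$.
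\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The condition $n\lambda_n^{\alpha_n}\to\infty$ says that $\sqrt n\,\tau_{n,j}\to\infty$ for every side. In that case Theorem~\ref{thm:lim}(b) applies with $J=\emptyset$ along every convergent subsequence. Conversely, suppose that the normal limit holds while some $\sqrt n\,\tau_{n,j}$ is bounded along a subsequence. By Lemma~\ref{lem:inf}(i), $\sqrt n(\hat\tau_{n,j}-\tau_{n,j})$ has a nondegenerate normal limit along a further subsequence. But it is bounded below by $-\sqrt n\,\tau_{n,j}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
(a) We have $\kappa_j'(z)=-\delta_j\Gamma(1-\alpha)z^{\alpha-1}$ for $\alpha\ne1$ and $\kappa_j'(z)=\delta_j(1+\log z)$ for $\alpha=1$. So \eqref{eq:expl} is maximized at $z_j=L_j$. Since $\hat\alpha_n-\alpha_n=O_P(n^{-1/2})$,
\[
n^{1/\alpha_n}\hat\xi_{n,j}=n^{1/\alpha_n-1/\hat\alpha_n}(\sqrt n\,\hat\tau_{n,j})^{2/\hat\alpha_n}\law\hat w_j^{2/\alpha}=L_j .
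\]
(b) By Theorem~\ref{thm:lim} and Lemma~\ref{lem:inf}(ii) and (iii), $\sqrt n(\hat\tau_{n,j}-\tau_{n,j})$ is asymptotically centered normal with variance $\alpha^2/(4\delta_j\Gamma(2-\alpha))$. Moreover
\[
\sqrt n\,\tau_{n,j}\log\frac{\hat\lambda_{n,j}}{\lambda_{n,j}}=\frac2{\hat\alpha_n}\sqrt n\,\tau_{n,j}\log\frac{\hat\tau_{n,j}}{\tau_{n,j}}+O_P\bigl(\tau_{n,j}|\log\tau_{n,j}|\bigr).
\]
The claim follows because $\tau_{n,j}\to0$ and $\sqrt n\,\tau_{n,j}\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LR}]
Here $J$ contains all sides and $v=0$. By \eqref{eq:loc} and \eqref{eq:glob}, both suprema are attained at tight local coordinates, with probability tending to one. Hence
\[
\mathrm{LR}_n\law2\log\sup_{h,w}Z(h,w)-2\log\sup_hZ(h,0)=2\log\Lambda(\hat w).
\]
In the TSS and CTS models, \eqref{eq:expl} shows that this equals
\[
2\sum_j\bigl(L_j\kappa_j'(L_j)-\kappa_j(L_j)\bigr)=\sum_j2\delta_j\Gamma(2-\alpha)L_j^\alpha/\alpha .
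\]
Let $S$ be the variable $S_j$ for $\delta_j=1$. Then $S_j$ has the law of $\delta_j^{1/\alpha}S$ if $\alpha\ne1$, and of $\delta_j(S+\log\delta_j)$ if $\alpha=1$. In both cases $\delta_jL_j^\alpha$ has the law of $L^\alpha$.
\end{proof}

\end{document}
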